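# The Price of Double Lagrange Coding: Exact Communication Limits for Private Degree Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a neural network on Lagrange-coded data requires repeated private degree reductions. The CLOVER framework performs them by Double Lagrange Coding (DLC), which distributes two random polynomials at a cost of $2N(N-1)/(N-T)$ symbols among $N$ users, $T$ of whom may collude. We ask whether both polynomials must be paid for. Among all protocols with one round of dealing followed by broadcasts, linear or not, we prove that DLC has the least broadcast cost, and the least offline cost at that broadcast cost. This holds for every packing parameter and any number of dropouts. We then allow free broadcast and unlimited online interaction, and determine the exact rate region for all linear protocols. The region is the same for nonlinear protocols under a divisibility condition, and otherwise they can save at most 4% at CLOVER's polynomial degree. As a consequence, the four field elements per party spent by the ATLAS protocol are optimal for degree reduction of Shamir sharings.

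## 1. Introduction

In coded collaborative learning, $K$ values and $T$ random masks are embedded in a polynomial of degree $K+T-1$, and each user computes on one evaluation (Franklin & Yung, 1992; Yu et al., 2019). Multiplications raise the degree, so the users must keep restoring it without exposing the values. In CLOVER, Basaran et al. (2023) do this with two random polynomials. One has high degree and masks the computation. The other has low degree and removes the mask after re-encoding. Such pairs go back to Damgård & Nielsen (2007), and for packed sharing to Damgård et al. (2010). For $K=1$ and $N=2T+1$, ATLAS (Goyal et al., 2021) lowered the total cost from six to four field elements per party.

**Known limits.** General lower bounds for secure computation fix the order of growth, or concern specially chosen functionalities (Damgård et al., 2016; 2019; 2021; Hoover et al., 2026). Exact bounds are known for several three-party tasks (Data et al., 2016), and for the randomness of a trusted dealer (Zhao & Sun, 2022). The closest result is due to Yi et al. (2026). They show that secure aggregation with one round of key distribution and no dropouts needs exactly

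$$\Lambda(N)\triangleq\frac{N(N-1)}{N-T}$$

key symbols to be sent per aggregated symbol. DLC sends $2\Lambda(N)$. Its two polynomials are correlated and travel over the same links, so one might hope to pay for only one. We know of no earlier bound that excludes this for general $N$.

**Contributions.** We show that the factor two is inherent, in the following senses.

- DLC is optimal among protocols with its two-phase structure, with no assumption on the keys or encoding maps (Theorem 4.2).
- With free broadcast and interaction, we find the exact trade-off between offline and online private communication (Theorem 4.3). This proves that the degree reduction of ATLAS is optimal, constant included.
- For linear protocols, generating $s$ independent random polynomials costs exactly $s\Lambda(N)$, even when their degrees differ (Theorem 4.5).

Theorem 4.3 leaves a small explicit gap for nonlinear protocols when its divisibility condition fails. Our bounds concern degree reduction as a primitive. They do not cover multiplication protocols that also use the shares of the factors.

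## 2. Problem Formulation

**Degree Reduction.** Fix $K,T\ge1$, $D\ge0$ and a degree $M\ge 2K+T-1$. This includes $M=d(K+T-1)$ for every $d\ge2$, and CLOVER's recovery threshold corresponds to $d=3$. Put

$$P=M+1,\qquad N=P+D,\qquad n=P-T\ge 2K.$$

Let $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K\in\mathbb F_p$ be distinct. The input is a polynomial $f$ of degree at most $M$ with coefficients in $\mathbb F_p^\ell$. User $i$ holds $X_i=f(\alpha_i)$, and the secret is $S=(f(\beta_k))_{k\in[K]}$.

An arbitrary set $\mathcal P$ of $P$ users survives. Each survivor must output $Y_i=f'(\alpha_i)$, for some $f'$ of degree at most $K+T-1$ with $f'(\beta_k)=f(\beta_k)$ for all $k$.

**Protocols.** User $i$ has private randomness $\Omega_i$ on a finite set. These variables are independent of one another and of $f$.

*(Offline)* Each user $j$ privately sends a function $Z_{ji}$ of $\Omega_j$ to each other user $i$.

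*(Online)* The set $\mathcal P$ is announced. The survivors exchange private messages and broadcasts for any number of rounds, on a schedule that depends only on $\mathcal P$.

Lengths and entropies are measured in $p$-ary symbols. The rates $R_{\rm off}$, $R_{\rm on}$ and $R_{\rm bc}$ are the total lengths of the offline, online private and broadcast messages, divided by $\ell$ and maximized over $\mathcal P$. A protocol is *linear* if the $\Omega_i$ are uniform vectors and all messages and outputs are computed by $\mathbb F_p$-linear maps, which may mix the $\ell$ coordinates.

**Threat Model.** A coalition $\mathcal T$ of at most $T$ users obeys the protocol and pools what it sees. Its view $\mathcal M_{\mathcal T}$ consists of its inputs, randomness and received messages, including all broadcasts.

**Information-theoretic Privacy.** The coalition should learn nothing beyond its own evaluations:

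$$I(f;\mathcal M_{\mathcal T}\mid X_{\mathcal T})=0. \tag{1}$$

The protocols below make no errors and satisfy (1) for every distribution of $f$. Our lower bounds assume less. Rates are *achievable* if a sequence of protocols with $\ell\to\infty$ meets them in the limit and, for uniform $f$, has vanishing error probability and leakage $o(\ell)$ in (1).

**Main Problem.** We study the following question.

- *Can any protocol, using any kind of keys, reduce the degree with less private communication than the two polynomials of DLC?*

## 3. Two Protocols for Degree Reduction

Both protocols come from earlier work. We describe them to fix their exact costs.

**Mask Generation** (Damgård & Nielsen, 2007; Basaran et al., 2023). Let $\mathcal V$ be the space of pairs $(\psi,\sigma)$ of scalar polynomials, of degrees at most $M$ and $K+T-1$, that agree at $\beta_1,\dots,\beta_K$. Each user $i$ draws a uniform $v_i\in\mathcal V$ and sends every other user its two evaluations. The users then compute their evaluations of the $N-T$ pairs $\sum_i\alpha_i^t v_i$, for $0\le t<N-T$. Each pair costs $2\Lambda(N)$ symbols.

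**Double Lagrange Coding** (Basaran et al., 2023). Each coordinate of $f$ uses one pair. The survivors broadcast their evaluations of $h=f-\psi$. Everyone interpolates $h$ and finds the polynomial $u$ of degree below $K$ that agrees with $h$ at the $\beta_k$. The output polynomial is $u+\sigma$.

**Broadcast-free Reduction.** This is the method of ATLAS, applied to Lagrange codes and run entirely among the survivors. Take $P$ coordinates $(f_j)_{j\in\mathcal P}$ and generate only $T$ pairs $w_0,\dots,w_{T-1}$. Coordinate $j$ uses the pair $(\psi_j,\sigma_j)=\sum_{t<T}\alpha_j^t w_t$.

The survivors send their evaluations of $h_j=f_j-\psi_j$ to user $j$. That user draws a uniform $u_j$ of degree at most $K+T-1$ that agrees with $h_j$ at the $\beta_k$, and sends each survivor its evaluation. The output polynomial is $u_j+\sigma_j$. The cost per coordinate is

$$2(P-1)+\frac TP\cdot 2\Lambda(P)=2\Lambda(P).$$

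## 4. Theoretical Analysis

**Theorem 4.1.** *(Achievability) Both protocols are correct and satisfy (1). Their rates $(R_{\rm off},R_{\rm on},R_{\rm bc})$ are $(2\Lambda(N),0,P)$ and $(0,2\Lambda(P),0)$.*

*Proof.* See Appendix A. □

**Theorem 4.2.** *(Optimality of DLC) For protocols, linear or not, whose online phase uses only broadcasts, achievable rates satisfy $R_{\rm bc}\ge P$. If $R_{\rm bc}=P$, then $R_{\rm off}\ge2\Lambda(N)$.*

*Proof.* See Appendix B. □

Without dropouts, DLC and optimal secure aggregation both use $N$ online symbols. At that online cost, degree reduction thus needs exactly twice the key distribution found by Yi et al. (2026) for aggregation.

The next theorem lifts the restrictions on the online phase. Let $r=n\bmod K$ and

$$\eta=\frac{n(n-K)}{n(n-K)+r(K-r)}.$$

**Theorem 4.3.** *(Rate region) Suppose broadcast is unlimited. Linear protocols achieve a pair of nonnegative rates $(R_{\rm off},R_{\rm on})$ if and only if*

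$$\frac{R_{\rm off}}{\Lambda(N)}+\frac{R_{\rm on}}{\Lambda(P)}\ge2. \tag{2}$$

*For arbitrary protocols, the left side of (2) is at least $2\eta$. In particular, (2) is the exact region for arbitrary protocols whenever $K$ divides $M+1-T$.*

*Proof.* Splitting the coordinates between the two protocols of Section 3 achieves (2). Appendix C proves the converse. □

If $n\ge dK$, then $\eta\ge1-(2d-1)^{-2}$, since $r(K-r)\le K^2/4$. For CLOVER we have $n=3K+2(T-1)$. Hence $\eta\ge24/25$ always, and $\eta=1$ when $K$ divides $2(T-1)$.

When $D=0$, the two rates in (2) have equal weight, so the theorem also covers interactive preprocessing. Taking $K=1$ gives the following.

**Corollary 4.4.** *(Optimality of ATLAS) Among $N=2T+1$ users, the least amortized private-link cost of reducing a Shamir sharing from degree $2T$ to degree $T$ is exactly $4NT/(T+1)$. This holds over all protocols, with or without free broadcast.*

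Finally, consider mask generation alone, with no inputs or dropouts. The users must output their evaluations of independent uniform polynomials $g_1,\dots,g_s$ with coefficients in $\mathbb F_p^\ell$. Their degrees are at most $M_1,\dots,M_s$, where $T\le M_t\le N-2$. Condition (1) must hold for the tuple $(g_t)$ and the coalition's evaluations of it.

**Theorem 4.5.** *(Direct sum for masks) With unlimited interaction and free broadcast, the least private-link rate of a linear protocol for this task is $s\Lambda(N)$. If the degrees are equal, the same holds for arbitrary protocols.*

*Proof.* See Appendix C. □

A DLC pair is an instance with $s=2$. Indeed, it is locally equivalent to the independent uniform polynomials $\sigma$ and $(\psi-\sigma)/\prod_k(z-\beta_k)$.

## 5. Numerical Evaluation

The table evaluates our formulas for $R_{\rm on}=0$. Its first row uses the values of $N$, $K$ and $T$ from the CLOVER experiments.

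| $N$ | $K$ | $T$ | $M$ | $D$ | Offline rate of DLC | Lower bound for arbitrary protocols with free broadcast |
|---|---|---|---|---|---|---|
| 64 | 4 | 4 | 21 | 42 | 134.40 | 132.30 |
| 22 | 4 | 4 | 21 | 0 | 51.33 | 50.53 |
| 25 | 4 | 5 | 24 | 0 | 60.00 | 60.00 |
| 21 | 1 | 10 | 20 | 0 | 76.36 | 76.36 |

In the first two rows, a protocol with a lower offline rate than DLC would have to be nonlinear and also broadcast more than DLC does.

## 6. Conclusion

Each of the two polynomials in Double Lagrange Coding costs as much as the keys of secure aggregation. The two costs cannot be shared by linear protocols, by protocols of DLC's structure with minimal broadcast, or by any protocol when $K$ divides $M+1-T$. Two questions remain open. One is whether $\eta$ can always be replaced by 1. The other is whether, when $D>0$, an interactive offline phase can reduce the cost of degree reduction.

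## A. Correctness and Privacy of the Protocols

*Proof of Theorem 4.1.* The rates were counted in Section 3, for $\ell$ a multiple of $N-T$ or of $P(P-T)$, respectively. In both protocols the output has degree at most $K+T-1$. Its value at $\beta_k$ is $h(\beta_k)+\psi(\beta_k)=f(\beta_k)$.

Let $\mathcal V_0\subseteq\mathcal V$ consist of the pairs that vanish at the coalition's points. Condition on the coalition's view of mask generation. The honest $v_i$ are then independent and uniform on cosets of $\mathcal V_0$. The honest columns of the Vandermonde matrix have full row rank, so the generated pairs are also independent and uniform on cosets of $\mathcal V_0$.

Every $\psi$ of degree at most $M$ that vanishes at the coalition's points occurs in $\mathcal V_0$, because $\sigma$ can be interpolated through $K+|\mathcal T|$ points. Hence in DLC the polynomials $f-\psi$ are independent and uniform, subject to values that the coalition already knows. This proves (1).

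In the second protocol, the vectors $(\alpha_j^t)_{t<T}$ for $j\in\mathcal T\cap\mathcal P$ are linearly independent. The same argument therefore applies to the polynomials $h_j$ that the coalition receives. From each honest $j$ it receives at most $T$ evaluations of $u_j$, which are uniform and independent of $f$ and of the rest of its view. □

## B. Optimality of Double Lagrange Coding

From here on, $f$ is uniform in the degree reduction task, so any $P$ of its evaluations are independent and uniform. We write $\approx$ and $\gtrsim$ for relations that hold up to $o(\ell)$. We say that $A$ *determines* $Q$ if $H(Q\mid A)\approx0$. By Fano's inequality, this holds when $Q$ consists of $O(\ell)$ symbols and is recoverable from $A$ with vanishing error. For $|\mathcal T|=T$, privacy gives

$$H(S\mid\mathcal M_{\mathcal T})\approx K\ell,\qquad H(f\mid S,\mathcal M_{\mathcal T})\approx(n-K)\ell. \tag{3}$$

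We use Han's inequality (Han, 1978): for a finite family of random variables $Q_i$, the average of $H(Q_A\mid C)/k$ over all $k$-subsets $A$ is non-increasing in $k$. Applying it one layer at a time follows Yeung & Zhang (1999) and Zhao & Sun (2022). Averaging over coalitions is as in Yi et al. (2026).

*Proof of Theorem 4.2.* Fix $\mathcal P$. Let $B$ be the broadcast transcript, let $\Omega=(\Omega_i)_{i\in[N]}$, and let $G_i=(\Omega_i,(Z_{ji})_j)$ be the key of user $i$.

**The broadcast.** A transcript occurs exactly when each survivor's messages are consistent with its own input and key. Given $(\Omega,B)$, the inputs $(X_i)_{i\in\mathcal P}$ are therefore independent, and the law of $X_i$ depends only on $(G_i,B)$. Thus

$$H(X_i\mid G_i,B)=H(X_i\mid X_{\mathcal P\setminus i},\Omega,B)\approx0. \tag{4}$$

The last step holds because the outputs of the other $M\ge K+T$ survivors determine $S$, and their inputs together with $S$ determine $f$.

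It follows that $H(B\mid\Omega)\ge I(X_{\mathcal P};B\mid\Omega)\approx P\ell$, so $R_{\rm bc}\ge P$. Assume now that $R_{\rm bc}=P$. Then

$$I(\Omega;B)\approx0. \tag{5}$$

**Splitting by dealer.** Fix $\mathcal T\subset\mathcal P$ of size $T$. Put $\mathcal U=\mathcal P\setminus\mathcal T$ and $C=(G_{\mathcal T},B)$. For $A\subseteq\mathcal U$, (4) shows that $(C,G_A)$ determines the inputs and outputs of $A\cup\mathcal T$. It therefore determines $S$ if $|A|\ge K$, and determines $f$ if $|A|\ge n-K$.

For each $j\in[N]\setminus\mathcal T$, whether or not it survives, define

$$C_j=\big(C,(\Omega_i)_{i<j}\big),\qquad y_j=I(S;\Omega_j\mid C_j),\qquad x_j=I(f;\Omega_j\mid S,C_j).$$

The pair $(C,\Omega)$ determines $f$, and $C$ is part of the coalition's view. The chain rule and (3) give

$$\sum_j y_j\gtrsim K\ell,\qquad \sum_j x_j\gtrsim(n-K)\ell. \tag{6}$$

**One dealer.** Let $A\subseteq\mathcal U\setminus\{j\}$, let $Z_{jA}=(Z_{ji})_{i\in A}$, and let $\Omega_{-j}$ be all randomness except $\Omega_j$. Then $G_A$ is a function of $(Z_{jA},\Omega_{-j})$. If $(C,G_A)$ determines $Q$, we obtain

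$$I(Q;\Omega_j\mid Z_{jA},C_j)\le I(\Omega_{-j};\Omega_j\mid Z_{jA},C_j)+o(\ell)\le I(\Omega;B)+o(\ell)\approx0.$$

For the second inequality, note that every conditioning variable other than $B$ is a function of a single $\Omega_i$. Without $B$ the mutual information would be zero, and conditioning on $B$ adds at most $I(\Omega;B)$. The last step is (5).

Taking $Q=S$ and then $Q=f$, and using that $S$ is a function of $f$, gives

$$I(S;Z_{jA}\mid C_j)\approx y_j\quad(|A|=K),\qquad I(f;Z_{jA}\mid S,C_j)\approx x_j\quad(|A|=n-K).$$

Let $\lambda_j$ be the average length of $Z_{ji}$ over $i\in\mathcal U\setminus\{j\}$. Averaging over subsets of $\mathcal U\setminus\{j\}$ and applying Han's inequality,

$$\begin{aligned}
\lambda_j&\ge\frac1K\,\mathbb E_{|A|=K}H(Z_{jA}\mid C_j)\approx\frac{y_j}K+\frac1K\,\mathbb E_{|A|=K}H(Z_{jA}\mid S,C_j)\\
&\ge\frac{y_j}K+\frac1{n-K}\,\mathbb E_{|A|=n-K}H(Z_{jA}\mid S,C_j)\gtrsim\frac{y_j}K+\frac{x_j}{n-K}.
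\end{aligned}$$

By (6), $\sum_{j\notin\mathcal T}\lambda_j\gtrsim2\ell$.

**Averaging.** Choose $\mathcal P$ and $\mathcal T\subset\mathcal P$ uniformly. A given $j$ is honest with probability $(N-T)/N$. In that event, a uniform member of $\mathcal U\setminus\{j\}$ is uniform in $[N]\setminus\{j\}$. So the expectation of $\sum_{j\notin\mathcal T}\lambda_j$ is the total offline length divided by $\Lambda(N)$. Hence $R_{\rm off}\ge2\Lambda(N)$. □

## C. Lower Bounds for Interactive Protocols

**Networks.** A *network* has $n\ge2$ users with initial states $\xi_1,\dots,\xi_n$ and an initial public variable, all mutually independent. The users send private and public messages in a fixed order, each computed from what its sender knows. We use the following notation.

- $\Pi$ is everything public, and $L$ is the total length of the private messages.
- $m_{ij}=m_{ji}$ is the private transcript of the link $\{i,j\}$.
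- $E_i=(m_{ij})_{j\ne i}$ and $V_i=(\xi_i,E_i)$. The full tuples are $E$ and $V$.

For $1\le k\le n-1$, define

$$\Psi_k(C)=\frac{n\,\mathbb E_{|A|=k}H(V_A\mid C)-k\,H(V\mid C)}{k(n-k)}.$$

This is nonnegative by Han's inequality. The first lemma is a form of the fractional-partition bound of Csiszár & Narayan (2008).

**Lemma C.1.** $\Psi_k(\Pi)\le L/(n-1)$.

*Proof.* Track $\Psi_k$ through the execution. It starts at zero, by independence.

A private message of length $\lambda$ from $a$ to $b$ leaves $H(V\mid\Pi)$ unchanged. It raises $H(V_A\mid\Pi)$ by at most $\lambda$, and only if $b\in A$ and $a\notin A$. This event has probability $k(n-k)/(n(n-1))$, so $\Psi_k$ rises by at most $\lambda/(n-1)$.

A public message $\mu$ from $a$ lowers $H(V\mid\Pi)$ by $H(\mu\mid\Pi)$. It lowers $H(V_A\mid\Pi)$ by the same amount if $a\in A$, which has probability $k/n$, and never raises it. So $\Psi_k$ does not rise. □

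**Lemma C.2.** *If $Q$ is a function of $(V,C)$, then*

$$\Psi_k(C)-\Psi_k(C,Q)=\frac{n\,\mathbb E_{|A|=k}I(Q;V_A\mid C)-k\,H(Q\mid C)}{k(n-k)}.$$

*If $(V_A,C)$ determines $Q$ for every $k$-set $A$, this difference is $\approx H(Q\mid C)/k$.*

*Proof.* Subtract the definitions. In the second case, $I(Q;V_A\mid C)\approx H(Q\mid C)$. □

Lemma C.2 charges for one polynomial, at the number $k$ of users that determine it. To charge for a second polynomial of higher degree, we must move to a larger $k$ after conditioning on the first. The next lemma permits this. It depends on all dependence among users having passed through pairwise links.

Call $C$ *local* if it consists of $\Pi$ together with variables that are each a function of $(V_i,\Pi)$ for a single $i$.

**Lemma C.3.** *Let $C$ be local.*

*(a) $\Psi_1(C)\ge\Psi_{n-1}(C)$.*

*(b) If the initial variables are uniform vectors, and the messages and $C$ are linear in them, then*

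$$\Psi_1(C)\ge\Psi_2(C)\ge\dots\ge\Psi_{n-1}(C).$$

*Proof.* Fix a value of $C$. Each user can check from its own $V_i$ that its messages and its components of $C$ are consistent. Therefore the conditional probability of the states and private transcripts factors as

$$\prod_i\phi_i(\xi_i,E_i). \tag{7}$$

In particular, given $(E,C)$, the states are independent and the law of $\xi_i$ depends only on $(E_i,C)$. Thus

$$H(V_A\mid C)=H(E_A\mid C)+\sum_{i\in A}H(\xi_i\mid E_i,C).$$

The sum cancels in $\Psi_k$, so we may replace $V$ by $E$ in its definition.

(a) Any $n-1$ users see every link, so $\Psi_{n-1}(C)=H(E\mid C)/(n-1)$. Each link belongs to two of the $E_i$, so Shearer's inequality (Chung et al., 1986) gives $\sum_iH(E_i\mid C)\ge2H(E\mid C)$. This says that $\Psi_1(C)\ge H(E\mid C)/(n-1)$.

(b) For $J\subseteq[n]$, let $O_J=(C,E_{[n]\setminus J})$. With $J$ a uniform $j$-set and $i,i'$ uniform distinct members of $J$, define

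$$b_j=\mathbb E\,H(E\mid O_J),\qquad \gamma_j=\mathbb E\,H(m_{ii'}\mid O_J),\qquad \delta_j=\frac{b_j}j-\frac{b_{j-1}}{j-1},$$

the last two for $j\ge2$. Since $\mathbb E_{|A|=k}H(E_A\mid C)=b_n-b_{n-k}$, we have

$$\Psi_k(C)=\frac nk\left(\frac{b_n}n-\frac{b_{n-k}}{n-k}\right)=\frac nk\sum_{j=n-k+1}^n\delta_j.$$

It therefore suffices to prove $\delta_j\ge\delta_{j-1}$ for $j\ge3$.

The chain rule gives $b_j-b_{j-1}=\mathbb E\,H(E_i\mid O_J)$. As $m_{ii'}$ is part of both $E_i$ and $E_{i'}$,

$$b_j-2b_{j-1}+b_{j-2}=\mathbb E\,I(E_i;E_{i'}\mid O_J)\ge\gamma_j. \tag{8}$$

We bound $\gamma_j$ by the dimension count used for codes on graphs (Tanner, 1981). Fix $J$ and a value of $O_J$. By linearity, the transcripts of the links inside $J$ are uniform on a nonempty affine space $\mathcal C$. Let $\mathcal C_e$ be its projection onto link $e$, and let $\mathcal C_i$ be its projection onto the links at $i$. The dimensions of these spaces equal the corresponding entropies given $O_J$.

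By (7), $\mathcal C$ consists of exactly those points of $\prod_e\mathcal C_e$ whose restriction to each $i\in J$ lies in $\mathcal C_i$. The condition at $i$ has codimension $\sum_{e\ni i}\dim\mathcal C_e-\dim\mathcal C_i$. Every link has two ends, so

$$\dim\mathcal C\ge\sum_{i\in J}\dim\mathcal C_i-\sum_e\dim\mathcal C_e.$$

Averaging over $J$ gives $b_j\ge j(b_j-b_{j-1})-\binom j2\gamma_j$, that is, $\gamma_j\ge2\delta_j$.

The left side of (8) equals $j\delta_j-(j-2)\delta_{j-1}$. Hence $(j-2)(\delta_j-\delta_{j-1})\ge0$. □

*Proof of the converse in Theorem 4.3.* Choose $\mathcal P$, a $T$-set $\mathcal T\subset\mathcal P$, and a user $a\in\mathcal U=\mathcal P\setminus\mathcal T$. Let $a$ hold the randomness of the dropped users and send their offline messages. Delete all messages addressed to dropped users. This changes neither the survivors' outputs nor the coalition's view, because nothing a dropped user sends depends on what it receives.

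We obtain a network on the $n$ users of $\mathcal U$, with $\Pi=\mathcal M_{\mathcal T}$. Broadcasts and messages to $\mathcal T$ are public, and messages from $\mathcal T$ are functions of what is already public. The initial variables are independent because the $P$ inputs are.

Now make the three choices uniformly. An offline message counts towards $L$ if both its ends lie in $\mathcal U$, or if it goes from a dropped user to $\mathcal U\setminus\{a\}$. This has probability

$$\frac{n(n-1)+D(n-1)}{N(N-1)}=\frac{n-1}{\Lambda(N)}.$$

Given $\mathcal P$, an online private message counts with probability $(n-1)/\Lambda(P)$. Hence

$$\left(\frac{R_{\rm off}}{\Lambda(N)}+\frac{R_{\rm on}}{\Lambda(P)}\right)\ell\gtrsim\frac{\mathbb E\,L}{n-1}. \tag{9}$$

It remains to bound $L$ for each fixed choice. Write $X=X_{\mathcal U}$ and $Y=Y_{\mathcal U}$, and note that $(\Pi,Y)$ is local. The coalition's inputs and outputs are functions of $\Pi$, so $Y$ and $S$ determine each other given $\Pi$. Interpolation and (3) then give two facts.

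1. Given $\Pi$, any $K$ outputs determine $Y$, and $H(Y\mid\Pi)\approx K\ell$.
2. Given $(\Pi,Y)$, any $n-K$ inputs determine $X$, and $H(X\mid\Pi,Y)\approx(n-K)\ell$.

**Linear protocols.** Apply Lemmas C.1, C.2, C.3(b) and C.2 in turn, using $K\le n-K$:

$$\frac L{n-1}\ge\Psi_K(\Pi)\approx\ell+\Psi_K(\Pi,Y)\ge\ell+\Psi_{n-K}(\Pi,Y)\approx2\ell+\Psi_{n-K}(\Pi,Y,X)\ge2\ell.$$

With (9), this proves (2).

**Arbitrary protocols.** Partition $\mathcal U$ into $q=\lceil n/K\rceil$ blocks of size $K$, except for one block of size $r$ if $r>0$. Merge each block into one user. Write $L'$ and $\Psi'$ for the quantities of the resulting $q$-user network.

Each output has entropy at most $\ell$, so fact 1 gives $I(Y;V_A\mid\Pi)\ge H(Y_A\mid\Pi)\gtrsim|A|\ell$ for every block $A$. By Lemma C.2,

$$\Psi'_1(\Pi)-\Psi'_1(\Pi,Y)\gtrsim\frac{(n-K)\ell}{q-1}.$$

Any $q-1$ blocks contain at least $n-K$ users. By Lemma C.3(a), Lemma C.2 and fact 2,

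$$\Psi'_1(\Pi,Y)\ge\Psi'_{q-1}(\Pi,Y)\gtrsim\frac{(n-K)\ell}{q-1}.$$

Adding these bounds and applying Lemma C.1 yields $L'\gtrsim2(n-K)\ell$.

A uniformly random partition of this shape separates two given users with probability

$$\frac{n(n-K)+r(K-r)}{n(n-1)}=\frac{n-K}{\eta\,(n-1)}.$$

The expectation of $L'$ is $L$ times this probability, so $L/(n-1)\gtrsim2\eta\ell$. With (9), this completes the proof. □

*Proof of Theorem 4.5.* Mask generation from Section 3, applied to the space of tuples $(g_1,\dots,g_s)$, has rate $s\Lambda(N)$. Its privacy follows as in Appendix A.

For the converse, fix a $T$-set $\mathcal T$. Consider the network of the remaining $n=N-T$ users, with $\Pi=\mathcal M_{\mathcal T}$. Order the polynomials so that $k_t=M_t+1-T$ satisfies $1\le k_1\le\dots\le k_s\le n-1$. Let $Q_t$ be the honest users' evaluations of $g_t$, and let $C_t=(\Pi,Q_1,\dots,Q_t)$. Each $C_t$ is local.

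By privacy, $H(Q_t\mid C_{t-1})=k_t\ell$. Given $\Pi$, any $k_t$ honest users determine $Q_t$. Lemma C.2 gives

$$\Psi_{k_t}(C_{t-1})=\ell+\Psi_{k_t}(C_t).$$

For $t<s$ we also have $\Psi_{k_t}(C_t)\ge\Psi_{k_{t+1}}(C_t)$. This is Lemma C.3(b) for linear protocols, and it is trivial when the degrees are equal. Chaining these relations and applying Lemma C.1 gives $L\ge s(n-1)\ell$.

For a uniform $\mathcal T$, each private message counts towards $L$ with probability $(n-1)/\Lambda(N)$. The rate is therefore at least $s\Lambda(N)$. □
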